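# Sparsity Pattern Recovery Below the MMSE Dimension: Designed Matrices and a Threshold in the Decay Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—For compressed sensing with i.i.d. Gaussian matrices, the replica analysis predicts that the high-SNR detection error is governed by an effective signal-to-interference-plus-noise ratio (SINR) equal to $(\rho-\varrho)\,\mathsf{snr}$, where $\rho$ is the sampling rate and $\varrho$ is the MMSE dimension of the entries. Reeves and Gastpar gave a lower bound on the error that involves $\rho$ alone, and asked whether it can be improved to involve $\rho-\varrho$. Their bound applies to arbitrary matrices. In this paper it is shown that, in that generality, the improvement is impossible. For every polynomial decay rate $L<1$ of the entries near zero, there are a singular distribution and a sequence of matrices with $\rho<\varrho$ whose SINR grows linearly with the SNR. For $L\ge1$, this cannot happen for any distribution or any sequence of matrices chosen independently of the SNR. Two further results concern vanishing error without a prescribed rate of convergence. For one singular distribution with $L=1$, it is attainable at every $\rho>0$. For a continuous positive density on an interval $[b,Bb]$ with $b>0$, it is attainable at a sampling rate below the sparsity rate if and only if $B\le2$.**

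## I. Introduction

Consider the problem of locating the nonzero entries of a vector $\mathbf x\in\mathbb R^n$ from the $m$ measurements

$$\mathbf y=A\mathbf x+\sigma\mathbf w,\qquad \sigma=\mathsf{snr}^{-1/2},\tag{1}$$

where the matrix $A$ is known and $\mathbf w$ is standard Gaussian.

Reeves and Gastpar [1] described the high-SNR error in this problem through a scalar detection problem with an effective SINR. For i.i.d. Gaussian matrices, the replica prediction for this SINR is $(\rho-\varrho)\,\mathsf{snr}$. Their information-theoretic bound limits it only to a multiple of $\rho\cdot\mathsf{snr}$, and they closed by asking whether $\rho$ can be replaced by $\rho-\varrho$. Although [1] is formulated for Gaussian matrices, the underlying bound requires only a power constraint [2, Corollary 1]. The question therefore makes sense for every matrix.

One body of work suggests a positive answer. The replica formula for the Gaussian mutual information has since been proved [6], [7]. For discrete-continuous mixtures, $\varrho$ is the threshold for stable estimation of $\mathbf x$, even with optimal encoders [5]. Error floors for pattern recovery below $\varrho$ are known for continuous amplitudes under i.i.d. matrices [2], and for Bernoulli-Gaussian entries under free matrices [8].

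A second body of work suggests caution. Designed matrices save measurements when a fixed positive distortion is tolerated [9]. Dimension is not always a converse for noiseless linear compression [10]. Linear codes can also convey a function of a source without conveying the source [11]. To our knowledge, none of these results decides whether the detection error can vanish below $\varrho$, or how fast.

This paper determines the decay rates for which a linear SINR can persist below $\varrho$. The transition occurs at $L=1$, the decay rate of the Bernoulli-Gaussian distribution.

### A. Problem Formulation

The entries of $\mathbf x$ are i.i.d. with distribution

$$p_X=(1-\kappa)\delta_0+\kappa\mu,\qquad 0<\kappa<1,\quad \mu(\{0\})=0,$$

and second moment one. We write $\tilde X\sim\mu$. Rescaling $\mathbf x$ only multiplies the SNR by a constant, so our examples are left unnormalized.

A *design of rate $\rho$* is a sequence of possibly random $m\times n$ matrices with $m/n\to\rho$ and $\mathbb E\|A\|_F^2\le m$. The matrices are independent of $(\mathbf x,\mathbf w)$ and do not depend on $\mathsf{snr}$. Appending zero rows gives a design of any larger rate with the same performance.

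Let $S^*$ be the set of nonzero entries. An estimate $\hat S$ has distortion

$$\max\big(|S^*\setminus\hat S|/|S^*|,\ |\hat S\setminus S^*|/|\hat S|\big).$$

For a given design, $D(\mathsf{snr})$ is the infimum of the levels that some decoder meets with probability tending to one as $n\to\infty$. No restriction is placed on the complexity of the decoder. Two elementary facts relate distortion to Hamming error:

- If a decoder meets a level $D<1/2$, then $e_n:=\mathbb E|\hat S\triangle S^*|/n$ satisfies $\limsup e_n\le3D$.
- If $|\hat S\triangle S^*|\le\delta n$ with probability tending to one and $\delta<\kappa/4$, then $D(\mathsf{snr})\le2\delta/\kappa$.

In the scalar channel $Y=X+u^{-1/2}W$, let $\mathsf{mmse}(u)$ be the minimum mean-squared error. The *MMSE dimension* [4], when it exists, is $\varrho=\lim_{u\to\infty}u\,\mathsf{mmse}(u)$. As in [1], set

$$D_{\rm scalar}(u)=\min_T\max\big(\Pr[|Y|<T\mid X\ne0],\ \Pr[|Y|\ge T\mid X=0]\big).$$

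The distribution has *decay rate* $L\in(0,\infty)$ if $\Pr[|\tilde X|\le t]\sim\tau t^L$ as $t\to0$, for some $\tau\in(0,\infty)$.

A design is *stable* if $D(\mathsf{snr})\to0$ as $\mathsf{snr}\to\infty$. It has *linear SINR* if

$$\limsup_{\mathsf{snr}\to\infty}\frac{D(\mathsf{snr})}{D_{\rm scalar}(c\cdot\mathsf{snr})}\le1\quad\text{for some }c>0.$$

**Notation:** Positive constants $c,C$ may change from line to line, but never depend on $n$ or $\sigma$. The $i$th column of $A$ is $a_i$, and $\varepsilon_\sigma=\sigma\sqrt{\log(1/\sigma)}$. For a closed set $K\subset\mathbb R$, define

$$b(K)=\inf_{t\in K}|t|,\qquad h(K)=\sup\{h\ge0:[0,h]\subset\overline{K-K}\}.$$

### B. Overview of Main Results

The following theorem collects our results, which are summarized in Table I.

**Theorem 1.** *Fix $\kappa\in(0,1)$.*

*(a)* **Linear SINR:** *For every $L\in(0,1)$, there are a distribution with decay rate $L$ and MMSE dimension $\varrho>0$, and a design of rate $\rho<\varrho$, such that the design has linear SINR.*

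*(b)* **Lower Bound:** *If $p_X$ has decay rate $L\ge1$ and MMSE dimension $\varrho$, then no design of rate $\rho<\varrho$ has linear SINR.*

*(c)* **Stability at Every Rate:** *There is a distribution with $L=1$ and $\varrho=\kappa$ that admits a stable design of every rate $\rho>0$.*

*(d)* **Densities:** *Suppose that $\mu$ has a lower semicontinuous density, so that $\varrho=\kappa$, and that its support $K$ is a finite union of compact intervals. A stable design of rate $\rho<\kappa$ exists if and only if $h(K)\le b(K)$.*

TABLE I: RECOVERY AT SAMPLING RATES BELOW $\varrho$

| Nonzero entries | Outcome |
|---|---|
| Suitable singular law, $L<1$ | Linear SINR at some such rate |
| Any law with $L\ge1$ | No linear SINR |
| Suitable singular law, $L=1$ | Stable at every rate |
| Uniform on $[b,Bb]$, $B\le2$ | Stable at some such rate |
| Uniform on $[b,Bb]$, $B>2$ | Not stable |

Part (a) answers the question of [1] negatively for arbitrary matrices. Suppose that $D(\mathsf{snr})$ were asymptotically at least $D_{\rm scalar}(C(\rho-\varrho)\mathsf{snr})$ for all designs of rate $\rho>\varrho$, with $C$ bounded as $\rho\downarrow\varrho$. Appending zero rows to the design in (a) and applying Proposition 1 below would give a contradiction.

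Part (b) shows that the range of $L$ in (a) is exact. Part (c) shows that (b) cannot be strengthened to an error floor, even when $L$ and $\varrho$ take their Bernoulli-Gaussian values.

## II. The Scalar Setting

This section evaluates the scalar benchmark and introduces the distributions used in (a) and (c). We use the fact that the MMSE dimension is zero for discrete laws, one for absolutely continuous laws, and the weight of the continuous part for their mixtures [4].

**Proposition 1.** *If $p_X$ has decay rate $L$, then $D_{\rm scalar}(u)\asymp(u^{-1}\log u)^{L/2}$. Hence a design has linear SINR if and only if $D(\mathsf{snr})=O(\varepsilon_\sigma^L)$.*

*Proof.* For $T=\sqrt{2L\log u/u}$, both error probabilities are at most $\Pr[|\tilde X|\le2T]+u^{-L}$. A threshold below $T/2$ has false alarm probability at least $u^{-L/4-o(1)}$. Any other threshold misses with probability at least $(1-o(1))\Pr[|\tilde X|\le T/4]$. ∎

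In [1, Proposition 1], the logarithm is printed with exponent $1/2$, which agrees with this for $L=1$.

### A. A Cantor Distribution with Small Atoms

Given $L\in(0,1)$, choose an integer $N$ with $L<1-1/N$. Then choose $\alpha\in(1-1/N,1)$ such that

$$\beta:=(N-1)(1-\alpha)>L.\tag{2}$$

Pick $r_1,r_2\in(0,1)$ with $r_1^\alpha+r_2^\alpha=1$ and $\log r_1/\log r_2$ irrational. Note that $r_1+r_2<1$. Let $\mathcal C\subset[1,2]$ be the attractor of the maps $t\mapsto1+r_1(t-1)$ and $t\mapsto2-r_2(2-t)$. Let $\nu$ be the self-similar law on $\mathcal C$ with weights $p_j=r_j^\alpha$.

Let $\lambda$ be the probability law with mass proportional to $t_j^L-t_{j+1}^L$ at $t_j=e^{-\sqrt j}$, for $j\ge1$. It has finite entropy. Set $\mu=(\nu+\lambda)/2$ and $\gamma=\kappa/2$.

**Proposition 2.** *This distribution has decay rate $L$ and MMSE dimension $\gamma\alpha$.*

The proof combines the self-similarity recursion of [4] with renewal theory, a standard tool for non-lattice fractals [16].

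*Proof.* We have $\lambda((0,t_j])=(t_j/t_1)^L$ and $t_{j+1}/t_j\to1$, which gives the decay rate.

Consider a mixture of two bounded laws whose supports lie in disjoint compact intervals. Let $\Delta(u)$ be the reduction in MMSE obtained by revealing the component $J$. A threshold test identifies $J$ with exponentially small error, so $0\le\Delta(u)\le Ce^{-cu}$. Applying this to the Cantor and discrete parts of $p_X$ reduces the claim to showing that $\nu$ has MMSE dimension $\alpha$.

Now apply the same observation to the two halves of $\nu$. The function $M(t)=e^{2t}\mathsf{mmse}_\nu(e^{2t})$ is bounded, vanishes at $-\infty$, and satisfies

$$M(t)=\sum_{j=1}^2p_jM(t+\log r_j)+e^{2t}\Delta(e^{2t}).$$

The last term is continuous and decays exponentially in both directions. By the non-lattice renewal theorem [15, Ch. XI], $M(t)$ converges to the integral of that term divided by $\sum_jp_j\log(1/r_j)$. By the I-MMSE identity [14], the integral is

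$$\frac12\int_0^\infty\Delta(u)\,du=\lim_{u\to\infty}I(J;Y)=H(J)=\alpha\sum_jp_j\log(1/r_j).\qquad∎$$

### B. A Distribution with Slightly Biased Digits

Let $\theta_j=0$ if $j$ is a perfect square, and $\theta_j=1/\log(j+2)$ otherwise. Let $d_1,d_2,\dots$ be independent, with $d_j$ taking the values $0,1,2$ with probabilities $\frac13,\frac{1+\theta_j}3,\frac{1-\theta_j}3$. Define

$$U_k=\sum_{j\ge1}d_{k+j}3^{-j},\qquad\tilde X=U_0.$$

**Proposition 3.** *This distribution has $L=1$ and $\varrho=\kappa$.*

*Proof.* The variables $U_k$ converge in law to a uniform variable $U$ on $[0,1]$, so their distribution functions converge uniformly. For $t\in[1/3,1]$, we have $\Pr[\tilde X\le3^{-k}t]=3^{-k}\Pr[U_k\le t]$. Hence $L=1$.

Fix $\Lambda$, and choose $k$ so that $u'=9^{-k}u\in[\Lambda,9\Lambda)$. Revealing whether $X=0$ and the first $k$ digits gives

$$u\,\mathsf{mmse}(u)\ge\kappa u'\mathsf{mmse}_{U_k}(u').$$

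For inputs in $[0,1]$, the MMSE is jointly continuous in the SNR and the input law, by dominated convergence in Bayes' formula. Letting $u\to\infty$ and then $\Lambda\to\infty$ gives $\liminf u\,\mathsf{mmse}(u)\ge\kappa$.

Conversely, the mean-squared error of the estimator $Y\mathbf 1(\sqrt u|Y|>\Lambda)$, multiplied by $u$, tends to $\kappa+(1-\kappa)\mathbb E[W^2;|W|>\Lambda]$. Letting $\Lambda\to\infty$ completes the proof. ∎

## III. Constructions

All three designs split $\mathbf x$ into blocks of a fixed length $N$, giving zero columns to any leftover entries. They discard part of each block while retaining its sparsity pattern. This is an analog form of linear coding for computation [11], and is related to the use of information dimension in interference alignment [12].

### A. An Outer Code

Let $P_v$ be the orthogonal projection onto $v^\perp\subset\mathbb R^N$. Block $x^{(k)}$ is replaced by $z^{(k)}=P_{v^{(k)}}x^{(k)}$, where the vectors $v^{(k)}$ are i.i.d., independent of $\mathbf x$, and known to the decoder.

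Call $F\subset\mathbb R^N$ *$d$-thin* if, for all $R\ge r>0$, the part of $F$ in any ball of radius $R$ can be covered by $C(R/r)^d$ balls of radius $r$.

**Proposition 4.** *Suppose that each block $x$ has a discrete label $\ell(x)$ of finite entropy, and that $P_vx\in F(\ell(x),v)$. Suppose that $F(\ell,v)$ is $d(\ell)$-thin, with $d(\ell)\le N$ and a uniform constant. Then, for every $\rho>\mathbb E\,d(\ell)/N$, there is a design of rate $\rho$ with the following property. For all $\sigma,\varepsilon>0$, the decoder can form estimates $\tilde z^{(k)}$ such that, with probability tending to one, at most a fraction $Ce^{-c\varepsilon^2/\sigma^2}$ of the blocks have $\|\tilde z^{(k)}-z^{(k)}\|>\varepsilon$.*

The first step of the proof is a covering argument in the spirit of [5]. The second is a debiasing step of the kind used in [17].

*Proof.* Let $\mathbf z$ be the concatenation of the blocks $z^{(k)}$. Measure $G\mathbf z$, where $G$ has i.i.d. $\mathcal N(0,1/n)$ entries. This satisfies the power constraint. Choose $\mathbb E\,d/N<\delta<\rho_1<\rho$. Split $G$ into $G_1$, with $m_1\sim\rho_1n$ rows, and $G_2$, with the remaining $m_2$ rows.

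*Step 1: a coarse estimate.* By typicality, there is a set of $C^n$ label sequences, each satisfying $\sum_kd(\ell_k)\le\delta n$, that contains the true sequence with probability tending to one. Let $\mathcal Z$ be the union of the corresponding products $\prod_kF(\ell_k,v^{(k)})$.

For $R\ge\sigma$, the part of $\mathcal Z$ within distance $R\sqrt n$ of $\mathbf z$ can be covered by $C^n(R/\sigma)^{\delta n}$ balls of radius $\sigma\sqrt n$. To see this, note that a point in this part differs from $\mathbf z$ on block $k$ by at most $q_kR$, for positive integers with $\sum_kq_k\le2n$. There are at most $4^n$ such sequences $(q_k)$. For each sequence, take the product of the blockwise covers and use $\prod_kq_k^N\le e^{2Nn}$.

Choose $\hat{\mathbf z}\in\mathcal Z$ with $\|\mathbf y_1-G_1\hat{\mathbf z}\|\le2\sigma\sqrt{m_1}$. With probability tending to one, $\mathbf z$ itself qualifies and $\|G_1\|\le C$. Suppose that $\|\hat{\mathbf z}-\mathbf z\|/(\sigma\sqrt n)\in(2^{j-1},2^j]$ with $j\ge2$. Then some center $\mathbf u$ of the cover for $R=2^j\sigma$ satisfies

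$$\|\mathbf u-\mathbf z\|\ge2^{j-2}\sigma\sqrt n,\qquad\|G_1(\mathbf u-\mathbf z)\|\le C\sigma\sqrt{m_1}.$$

The cover is independent of $G_1$. By the chi-square lower tail, this event has probability at most $(C2^{-j})^{m_1}$ for each center. The union bound over $j\ge j_0$ is $\sum_{j\ge j_0}C^n2^{j(\delta n-m_1)}$, which vanishes for a large constant $j_0$. Thus $\mathbf e=\mathbf z-\hat{\mathbf z}$ satisfies $\|\mathbf e\|\le C\sigma\sqrt n$ with probability tending to one.

*Step 2: Gaussian tails.* Put

$$\mathbf r=\mathbf y_2-G_2\hat{\mathbf z},\qquad\tilde{\mathbf z}=\hat{\mathbf z}+\frac n{m_2}G_2^{\mathsf T}\mathbf r.$$

Given $\mathbf e$, we have $\mathbf r\sim\mathcal N(0,s^2I)$ with $s^2=\|\mathbf e\|^2/n+\sigma^2$. Given $(\mathbf e,\mathbf r)$, the error $\tilde{\mathbf z}-\mathbf z$ is Gaussian, with mean and covariance

$$\Big(\frac{\|\mathbf r\|^2}{m_2s^2}-1\Big)\mathbf e,\qquad\frac{n\|\mathbf r\|^2}{m_2^2}\Big(I-\frac{\mathbf e\mathbf e^{\mathsf T}}{ns^2}\Big).$$

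It is therefore white Gaussian noise of variance at most $C\sigma^2$, plus a vector whose norm is bounded in probability. The latter exceeds $\varepsilon/2$ on only $o(n)$ blocks. The law of large numbers completes the proof. ∎

### B. Linear SINR: Proof of Theorem 1(a)

Use the distribution of Section II-A, and let $v$ be uniform on $[1,2]^N$.

*Sampling rate.* The label records which coordinates lie in $\mathcal C$, together with the values of all other coordinates. The set $\mathcal C$ is $\alpha$-thin, because it is self-similar with separated pieces.

If a vector $u$ has a zero coordinate, then $\|u\|\le(1+2\sqrt N)\|P_vu\|$. So if $j<N$ coordinates lie in $\mathcal C$, the possible values of $P_vx$ form a bi-Lipschitz image of $\mathcal C^j$, which is $j\alpha$-thin. If $j=N$, take $F=v^\perp$, which is $(N-1)$-thin. Proposition 4 thus applies at every rate above

$$\gamma\alpha-\frac{\gamma^N}N\big(N\alpha-(N-1)\big).$$

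This is strictly less than $\varrho=\gamma\alpha$.

*Detection.* Let $E=\{0\}\cup\{t_j\}_{j\ge1}\cup\mathcal C$ be the support of $p_X$. Within a block,

$$z_j-z_iv_j/v_i=x_j-x_iv_j/v_i.$$

Declare $x_i=0$ if and only if $\tilde z_j-\tilde z_iv_j/v_i$ is within $3\varepsilon$ of $E$ for every $j\ne i$. A block with $\|\tilde z-z\|\le\varepsilon$ has no false alarms. In such a block, missing an entry $x_i=t>0$ requires

$$\operatorname{dist}(x_j-tv_j/v_i,\,E)\le6\varepsilon\quad\text{for all }j\ne i.\tag{3}$$

Given $(t,v_i)$, these $N-1$ events are independent. We claim that each has probability at most $C(\varepsilon/t)^{1-\alpha}$ when $t\ge\varepsilon$ and $\varepsilon$ is small.

Given also $x_j$, the variable in (3) is uniform on an interval contained in $[x_j-2t,x_j-t/2]$, of length between $t/2$ and $t$. The event therefore has probability at most $CQ\varepsilon/t$. Here $Q$ is the number of intervals of length $\varepsilon$ needed to cover the part of $E$ within $6\varepsilon$ of that interval.

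The set $\mathcal C$ contributes at most $C(t/\varepsilon)^\alpha$ to $Q$. The atoms contribute at most $1+\log^2(1/\varepsilon)$, which is $O((t/\varepsilon)^\alpha)$ if $t\ge\sqrt\varepsilon$. If $t<\sqrt\varepsilon$, there are three cases:

- If $x_j=0$, only atoms in $[0,6\varepsilon]$ matter, and they contribute $O(1)$.
- If $x_j\ge\varepsilon^{1/4}$, the nearby atoms are spaced by at least $c\varepsilon^{1/4}/\log(1/\varepsilon)$, so at most one matters.
- The event $0<x_j<\varepsilon^{1/4}$ has probability $O(\varepsilon^{L/4})$, which absorbs the logarithmic factor.

Hence $\mathbb EQ\le C(t/\varepsilon)^\alpha$, which proves the claim.

It follows that (3) has probability at most

$$C\int\min\{1,(\varepsilon/t)^\beta\}\,\mu(dt)=O(\varepsilon^L).$$

The last estimate is a sum over dyadic scales, using $\mu((0,t])\le Ct^L$ and (2). These events depend only on $(x^{(k)},v^{(k)})$, so the law of large numbers applies across blocks.

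Finally, take $\varepsilon=C_1\varepsilon_\sigma$. For large $C_1$, the fraction of inaccurate blocks is $O(\sigma^L)$. Thus $D(\mathsf{snr})=O(\varepsilon_\sigma^L)$. ∎

### C. One Measurement per Block: Proof of Theorem 1(c)

We use the following observation here and in the next subsection. Suppose that a block statistic has mutually singular laws under the $2^N$ sparsity patterns. For any $\eta>0$, there are disjoint compact sets, one per pattern, each carrying probability at least $1-\eta$ under its pattern. These sets are a positive distance apart, so nearest-set decoding tolerates small perturbations. The design is therefore stable if the statistic can be estimated, as $\sigma\to0$, with vanishing error on all but a vanishing fraction of blocks.

Use the distribution of Section II-B. Measure $z=\sum_{i=1}^N3^ix_i$ on each block, normalizing the row to unit length. The rate is $1/N$, with $N$ arbitrary, so it remains to prove singularity. The argument follows the Fourier method for orthogonality of Riesz products [13].

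Let $S,S'$ be patterns, with $i_0\in S\setminus S'$. Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$, and for $k>N$ define

$$\zeta_k=\mathrm e(3^{k^2-1-i_0}z)=\prod_{i=1}^N\mathrm e(3^{k^2-1+i-i_0}x_i).$$

We have $\mathrm e(3^l\tilde X)=\mathrm e(U_l)$ and

$$\mathbb E\,\mathrm e(U_l)=\mathbb E\,\mathrm e(d_{l+1}/3)\cdot\mathbb E\,\mathrm e(U_{l+1}/3).$$

The first factor has modulus $\theta_{l+1}/\sqrt3$. The second has modulus at least $1/2$, because its phase lies in an arc of length $2\pi/3$.

Under $S$, the factor $i=i_0$ gives $\mathbb E\zeta_k=0$. Under $S'$, none of the indices $k^2+i-i_0$ with $i\in S'$ is a square. The mean $m_k$ of $\zeta_k$ under $S'$ therefore satisfies $|m_k|\ge c(\log k)^{-N}$.

Up to an error $O(3^{-k})$, the variable $\zeta_k$ depends only on the digits in positions $k^2-N$ through $k^2+k$. These ranges are disjoint for distinct $k>N$. Consequently,

$$\frac1M\sum_{M<k\le2M}\zeta_k\,\overline{m_k}/|m_k|$$

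has variance $O(1/M)$ under both patterns. Its mean is zero under $S$ and at least $c(\log2M)^{-N}$ under $S'$. By Chebyshev's inequality with $M\to\infty$, the two laws are singular. ∎

### D. Gaps in the Difference Set: Sufficiency in Theorem 1(d)

Write $h=h(K)$ and $b=b(K)$, and suppose that $h\le b$. The set $K-K$ is a finite union of compact intervals, and $h>0$. Hence there is $q>1$ such that $(h,qh]$ does not meet $K-K$. Choose $M$ with $q^Mh>\max(K-K)$. Let $v$ list the numbers $1,q,\dots,q^M$ three times each, so that $N=3(M+1)$.

For every $i$ and every $t$ with $|t|>b$, there is an $l\in\{0,\dots,M\}$ such that

$$tq^l/v_i\notin K-K.\tag{4}$$

Indeed, the geometric progression $|t|q^l/v_i$ contains $|t|>h$. If it starts at or below $h$, it has a term in $(h,qh]$. Otherwise its last term exceeds $\max(K-K)$.

Under pattern $S$, the law of $P_vx$ is absolutely continuous on the subspace $V_S=P_v\mathbb R^S$, of dimension $\min(|S|,N-1)$. All coordinates of $v$ are nonzero, so distinct patterns give distinct subspaces unless both have size at least $N-1$. Distinct subspaces give singular laws.

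In the remaining case, suppose that $P_vx=P_vx'$, where each vector has at most one zero and all other entries lie in $K\setminus\{\pm b\}$. If the patterns differ, we may assume that $x_i\ne0=x_i'$ for some $i$. Then $x-x'=x_iv/v_i$. Apply (4) with $t=x_i$. One of the three coordinates $j$ with $v_j=q^l$ has both $x_j$ and $x_j'$ nonzero. Thus $x_j-x_j'\in K-K$, contradicting (4).

All the laws are therefore mutually singular. Proposition 4, with patterns as labels and $F=V_S$, gives a stable design at every rate above $\kappa-\kappa^N/N$. ∎

For $K=[b,Bb]$, we have $h(K)=(B-1)b$, so the criterion is $B\le2$. In this case $N=2$ suffices. The difference $x_1-x_2$ almost surely lies in $\{0\}$, $K$, $-K$, or $(-b,b)\setminus\{0\}$, according to the pattern. Every rate above $\kappa-\kappa^2/2$ is then achievable.

## IV. Lower Bounds

### A. Decay Rates $L\ge1$: Proof of Theorem 1(b)

Below the MMSE dimension, the measurements leave ambiguity at many scales. We show that each such scale adds a constant multiple of $\varepsilon_\sigma^L$ to the probability of a missed detection.

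Suppose, for a contradiction, that a design of rate $\rho<\varrho$ has linear SINR. Then there is a constant $C_*$ such that, for each small $\sigma$, some decoders satisfy

$$e_n\le C_*\varepsilon_\sigma^L\quad\text{for all large }n.\tag{5}$$

Put $\delta=(\varrho-\rho)/8$, and choose $c_0>0$ with $c_0^2\le2\delta$ and $\delta^2/12-3c_0^2\ge4c_0$. Fix an integer $J$, and set $R=5/c_0^2$ and $M=J\log R/\delta$. We will choose a small $\sigma_0$ depending on $J$, and then a large $n$.

*Step 1: many ambiguous scales.* Let $\mathbf y_0=A\mathbf x+\sigma_0\mathbf w$ and $\mathbf v_T=\mathbf x+T\mathbf w'$, where $\mathbf w'$ is an independent standard Gaussian vector. Define

$$\phi(T)=\frac{\mathbb E\|\mathbf x-\mathbb E[\mathbf x\mid A,\mathbf y_0,\mathbf v_T]\|^2}{nT^2}\le\min(1,T^{-2}).$$

The I-MMSE identity [14], the chain rule, and the Gaussian capacity bound give

$$\int_{\sigma_0}^\infty\phi(T)\frac{dT}T=\frac1nI(\mathbf x;\mathbf v_{\sigma_0}\mid A,\mathbf y_0)\ge I(X;X+\sigma_0W)-\frac m{2n}\log(1+\sigma_0^{-2}).$$

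Moreover, $I(X;X+\sigma_0W)\sim\varrho\log(1/\sigma_0)$. For small $\sigma_0$ and large $n$, it follows that

$$\int_{\sigma_0}^1\phi(T)\frac{dT}T\ge7\delta\log(1/\sigma_0).$$

Divide $[\sigma_0^{1-\delta},\sigma_0^\delta]$ into windows $[T_0,e^MT_0]$, discarding an incomplete window. Associate with each window the small noise level $\sigma$ satisfying $\varepsilon_\sigma=T_0$. For small $\sigma_0$, we have $\sigma_0\le\sigma\le\sigma_0^\delta$. There are finitely many windows, so we may fix $n$ such that (5) holds for all of them.

The windows together carry at least $4\delta\log(1/\sigma_0)$ of the integral. On some window, the logarithmic average of $\phi$ is therefore at least $4\delta$. There, the set $\{\phi\ge2\delta\}$ has logarithmic measure at least $2\delta M$. Greedy selection gives scales $T_1,\dots,T_J$ in this window with

$$\phi(T_j)\ge2\delta,\qquad T_{j+1}\ge RT_j.$$

Fix this window and its noise level $\sigma$. Write $\varepsilon=\varepsilon_\sigma$, $\varepsilon'=c_0\varepsilon/4$, and $H=e^M\varepsilon/c_0$. Every $o(1)$ below refers to $\sigma_0\to0$ with $J$ fixed, and is uniform in $n$ and in the window.

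*Step 2: an exchangeable pair.* Fix $T=T_j$. Draw $\mathbf x'$ as a conditionally independent copy of $\mathbf x$ given $(A,\mathbf y_0,\mathbf v_T)$. Let $i$ be an independent uniform index, and put $s=x_i-x_i'$ and $a=a_i$.

We have $4\delta T^2\le\mathbb Es^2\le2T^2$. Also, $s/T$ is a difference of two standard Gaussian variables, so $\mathbb Es^4\le48T^4$. The Paley–Zygmund inequality gives $\Pr[s^2\ge2\delta T^2]\ge\delta^2/12$. Since $\mathbb E\|a\|^2\le m/n\le1$, Markov's inequality yields

$$\Pr\big[c_0T\le|s|\le T/c_0,\ \|a\|\le1/c_0\big]\ge4c_0.\tag{6}$$

Obtain $\mathbf y$ at noise level $\sigma$ by adding independent noise to $\mathbf y_0$. Set

$$z=\mathbf y-x_ia,\qquad z'=\mathbf y-x_i'a=z+sa.$$

Given $(A,i)$, both vectors have the density $p$ of $\sum_{l\ne i}x_la_l+\sigma\mathbf w$. The triples $(z,z',s)$ and $(z',z,-s)$ have the same conditional law.

*Step 3: comparison of likelihoods.* Let $\psi=a\cdot\nabla\log p$. Since $p$ is a Gaussian convolution, $\psi(z)$ is the conditional mean of $-a\cdot\mathbf w/\sigma$ given $z$. Jensen's inequality gives

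$$\int\psi^2p\le\frac{\|a\|^2}{\sigma^2},\qquad p(z+ua)\ge p(z)\exp\Big(u\psi(z)-\frac{u^2\|a\|^2}{2\sigma^2}\Big).\tag{7}$$

Integrating the directional derivative of $p$ also gives

$$\int\sup_{|u|\le H}p(z+ua)\,dz\le1+2H\|a\|/\sigma.\tag{8}$$

Let $\mathcal G$ be the event in (6), intersected with the conditions

$$\sigma^{1/4}\le\frac{p(z')}{p(z)}\le\sigma^{-1/4},\qquad|\psi(z)|,\,|\psi(z')|\le\frac{(\log(1/\sigma))^{1/4}}\sigma.$$

Note that $H/\sigma=O(\sqrt{\log(1/\sigma)})$. By (7), (8), Markov's inequality, and exchangeability, the added conditions remove probability $o(1)$ from (6). Thus $\Pr[\mathcal G]\ge3c_0$. The event $\mathcal G$ is invariant under the exchange.

On $\mathcal G$, inequality (7) gives $p(z'+ua)\ge\sigma^{1/4}p(z')$ for $|u|\le\varepsilon'$, provided that $\sigma_0$ is small. Hence

$$p(z+ta)\ge\sigma^{1/2}p(z)\tag{9}$$

whenever $|t-s|\le\varepsilon'$.

*Step 4: summing over scales.* Draw $t\sim\mu$ independently. By the exchange symmetry, the probability that (9) holds with $c_0T/2\le|t|\le2T/c_0$ is at least

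$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mu([s-\varepsilon',s+\varepsilon'])\big]=\tfrac12\mathbb E\Big[\mathbf 1_{\mathcal G}\,\mu\big\{t:\big||t|-|s|\big|\le\varepsilon'\big\}\Big].$$

Uniformly for $r\le2H$, we have $\Pr[|\tilde X|\le r]=\tau r^L+o(\varepsilon^L)$. Because $L\ge1$,

$$(|s|+\varepsilon')^L-(|s|-\varepsilon')^L\ge(2\varepsilon')^L.$$

Each scale therefore contributes at least $c_0\tau(\varepsilon')^L$. The ranges of $|t|$ for different scales are disjoint, and the law of $(A,i,z,t)$ does not depend on the scale. Thus

$$\pi:=\Pr[\,|t|\le2H\text{ and (9) holds}\,]\ge Jc_0\tau(c_0/4)^L\varepsilon^L.\tag{10}$$

*Step 5: detection.* Let $\chi(\mathbf y)$ be the probability that the decoder includes $i$, given $(A,i,\mathbf y)$. Its average false alarm probability is $P_{\rm FA}=\mathbb E\int\chi p$. For each $t$,

$$\int_{\{z:\ (9)\text{ holds}\}}\chi(z+ta)p(z)\,dz\le\sigma^{-1/2}\int\chi p.$$

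The average probability of missing a nonzero entry therefore satisfies

$$P_{\rm MD}\ge\pi-\sigma^{-1/2}P_{\rm FA}\,\mu([-2H,2H]).$$

Since $e_n=\kappa P_{\rm MD}+(1-\kappa)P_{\rm FA}$, condition (5) implies $\sigma^{-1/2}P_{\rm FA}=o(1)$. Also, $\mu([-2H,2H])=O(\varepsilon^L)$. Combining these bounds with (10) gives

$$C_*\ge\kappa Jc_0\tau(c_0/4)^L-o(1).$$

As $J$ was arbitrary, this is a contradiction. ∎

### B. Densities: Necessity in Theorem 1(d)

The next result needs neither bounded support nor the power constraint.

**Proposition 5.** *Suppose that $\mu$ has a lower semicontinuous density and support $K$, with $h(K)>b(K)$. For every $\rho<\kappa$, there is $c>0$ such that $\liminf e_n\ge c$ for every design of rate $\rho$ and every decoder, even without noise.*

*Proof.* Let $f$ be the density and let $\mathcal U=\{f>0\}$. This set is open and has closure $K$.

*Step 1: a smooth component.* As $\Lambda\to\infty$, the functions

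$$\varphi_\Lambda(x)=e^{-|x|/\Lambda}\inf_y\big(\sqrt{f(y)}+\Lambda|x-y|\big)$$

increase to $\sqrt f$. They are positive exactly on $\mathcal U$ and have square-integrable weak derivatives. Choose $\Lambda$ so that $\kappa'=\kappa\|\varphi_\Lambda\|_2^2>\rho$, and put $g=\varphi_\Lambda^2/\|\varphi_\Lambda\|_2^2$. Then $p_X$ is a mixture of $\delta_0$ with weight $1-\kappa$, the density $g$ with weight $\kappa'$, and a remainder.

The affinity

$$\omega(u)=\int\sqrt{g(x)g(x+u)}\,dx$$

is even, continuous, and positive exactly on $\mathcal U-\mathcal U$. It also satisfies $\omega(u)\ge1-Cu^2$.

Choose a nondegenerate compact interval $I\subset\mathcal U\setminus\{0\}$ on which $|t|<h(K)$. We claim that, for every $\Lambda_1$, there is $c_1>0$ such that

$$\int_Ig(t)\prod_j\omega(tv_j)\,dt\ge c_1\quad\text{whenever }\|v\|_\infty\le1,\ \|v\|^2\le\Lambda_1,\tag{11}$$

whatever the length of $v$.

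For a small fixed $\eta$, the coordinates with $|v_j|\le\eta$ contribute a factor of at least $e^{-C\Lambda_1}$. There are at most $M=\lceil\Lambda_1/\eta^2\rceil$ other coordinates. For each $r\in[-1,1]$, the set $\{t\in I:\omega(tr)>0\}$ is open and dense in $I$, by the definition of $h(K)$. The continuous function $\int_Ig(t)\prod_{j\le M}\omega(tr_j)\,dt$ is thus positive on $[-1,1]^M$. Compactness proves (11).

*Step 2: bounded kernel vectors.* Let $\mathcal R$ be the set of entries drawn from $g$, and put $\delta=(\kappa'-\rho)/2$. With probability tending to one, the kernel of the submatrix $A_{\mathcal R}$ has dimension at least $\delta n$. Call $i$ a *pivot* of $\mathcal R$ if this kernel contains a vector $v$ with

$$v_i=\|v\|_\infty=1,\qquad\|v\|^2\le2/\delta.$$

Let $\Pi$ be the orthogonal projection onto the kernel. At least $\delta n/2$ indices $l$ have $\Pi_{ll}\ge\delta/2$. Column $l$ of $\Pi$ has squared norm $\Pi_{ll}$. Dividing it by an entry $\Pi_{il}$ of largest magnitude shows that $i$ is a pivot.

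Since $|\Pi_{il}|\ge\delta/2$ and $\sum_l\Pi_{il}^2\le1$, each $i$ arises from at most $4/\delta^2$ indices $l$. There are therefore at least $\delta^3n/8$ pivots.

*Step 3: testing.* We use a genie argument, as in [2]. To test entry $i$, reveal the mixture components of all other entries, and the values of those drawn from the remainder. Let $P_0$ and $P_1$ be the resulting conditional laws of $A\mathbf x$ when $x_i=0$ and when $x_i\sim g$, respectively.

Suppose that $i$ is a pivot of $\mathcal R\cup\{i\}$, with kernel vector $v$. This event is determined by $A$ and the revealed information. Setting $x_i=t$ has the same effect on $A\mathbf x$ as shifting each other entry $j\in\mathcal R$ by $-tv_j$.

Hellinger affinity is concave, is multiplicative over products, and cannot decrease under a map. By (11) with $\Lambda_1=2/\delta$, the affinity of $P_0$ and $P_1$ is therefore at least $c_1$. Hence $1-\mathrm{TV}(P_0,P_1)\ge c_1^2/2$, and the conditional error probability for entry $i$ is at least $\min(\kappa',1-\kappa)c_1^2/2$.

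The sum over $i$ of the probabilities of these events is at least the expected number of pivots of $\mathcal R$. Thus

$$\liminf e_n\ge\min(\kappa',1-\kappa)\,c_1^2\delta^3/16.\qquad∎$$

In particular, Proposition 5 applies whenever such a density has $0\in K$. This includes the Bernoulli-Gaussian distribution and every lower semicontinuous density with a polynomial decay rate.

## V. Discussion and Future Work

For Gaussian matrices, the replica picture separates the roles of the prior: $\varrho$ determines the SINR, and $L$ determines how the SINR translates into detection errors. For designed matrices, this separation fails. A decay rate below one can permit a linear SINR at sampling rates below $\varrho$, whereas a decay rate of at least one forbids it.

The threshold can be read from the proofs. In the construction, an entry of size $t$ is missed with probability $O((\varepsilon_\sigma/t)^\beta)$, where $\beta<1$ can be taken arbitrarily close to one. In the lower bound, each ambiguous scale $t$ contains a confusable interval of width of order $\varepsilon_\sigma$. Weighting these contributions by the mass $t^L$ at scale $t$ gives a convergent sum precisely when $L<1$.

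Several questions remain open. Theorem 1(b) rules out a linear SINR along the full limit $\mathsf{snr}\to\infty$ for a fixed design. It does not cover matrices tuned to the SNR, and it does not show that the SINR is at most proportional to $\rho-\varrho$ when $\rho>\varrho$ and $L\ge1$. Theorem 1(d) decides whether the sparsity rate can be beaten, but does not identify the smallest stable rate when it can. Finally, the outer code uses an exhaustive search, and it would be of interest to achieve Theorem 1(a) with an efficient decoder.
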